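# Inconsistency of the Threshold-Free Pseudo Likelihood Ratio Estimator of the Number of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Su and Zhang estimate the number $K_0$ of communities in a network from ratios of successive pseudo likelihood ratio statistics. Their thresholded estimator is consistent. For the minimizer of the ratio, which needs no threshold, they prove only that it does not under-estimate. We show that this guarantee cannot be improved. For every $s\ge2$ and every sufficiently large $K_0$, we construct a fixed stochastic block model that meets their assumptions and in which the minimizer over $1,\dots,K_0+s$ converges to $K_0+s$. The cause is that the over-fitted statistic need not stay small. With suitably unequal community sizes, it returns to its under-fitted order $n^2$ at any prescribed finite set of steps beyond $K_0$, where $n$ is the number of nodes. It follows that their two rate conditions on the threshold are necessary. The results hold for average degrees between $\log^{500}(n)$ and $n/\log^{500}(n)$.

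## 1 Introduction

Many networks consist of groups of nodes with similar patterns of connection. The stochastic block model (SBM) of Holland et al. (1983) and its degree-corrected version (DCSBM) of Karrer and Newman (2011) are the usual descriptions of such data. Most methods for fitting them take the number of communities $K_0$ as an input, so this number has to be estimated first.

Available estimators use eigenvalues (Le and Levina, 2022; Wu et al., 2026), penalized likelihoods (Wang and Bickel, 2017; Cerqueira and Baptistão, 2026), or a comparison of spectral clustering fits with $K=1,2,\dots$ groups. The last approach is hard to analyze for $K>K_0$, because the fit then depends on eigenvectors that carry only noise. Chen and Lei (2018) prove for cross-validation only that it does not under-select. Jin et al. (2023) stop at the first acceptable $K$, which makes an analysis of over-fitting unnecessary.

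Ma, Su and Zhang (2021), henceforth MSZ, split one of the $K$ spectral clusters in two and measure the improvement by a pseudo likelihood ratio (pseudo-LR) $L_n(K)$. With average degree of order $n\rho_n$, they show that $L_n(K)$ has order $n^2$ for $K<K_0$ and that $L_n(K_0)=O_p(n/\rho_n)$. Their estimator $\hat K_1$ minimizes $L_n(K)/L_n(K-1)$. Their estimator $\hat K_2$ also stops as soon as this ratio falls below a threshold $h_n$. They prove that $P(\hat K_1\ge K_0)\to1$, and that $\hat K_2$ is consistent if $h_n\to0$ and $n\rho_nh_n\to\infty$. In their Table 2, $\hat K_1$ is correct at least 98% of the time in every design with $n=1000$. This raises the question whether the threshold is needed at all.

In this article we show that it is. For any prescribed set $\mathcal J\subset\{1,\dots,r\}$, we choose community sizes so that $L_n(K_0+m)$ has order $n^2$ for $m\in\mathcal J$ and is $O_p(n/\rho_n)$ for the other $m\le r$. The statistic can therefore drop a second time, and we make the second drop deeper than the true one. Then $\hat K_1$ converges to a prescribed wrong value. In addition, $\hat K_2$ fails in some model whenever either condition on $h_n$ is violated.

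The proof has a geometric part and a spectral part. The geometric part concerns how k-means allocates centroids. With $m$ noise coordinates, one more centroid inside a large community lowers the k-means cost by about $K_0^{-1-2/m}$. Communities with a smaller share of the nodes lose their own centroids. Each step $m$ thus probes a different range of community sizes, and we can design these ranges separately. Increments of this order are familiar in quantization theory (Graf et al., 2012).

The spectral part identifies the distribution of the noise coordinates. Backhausz and Szegedy (2019) show that almost eigenvectors of random regular graphs are Gaussian with some variance in $[0,1]$, and He, Huang and Yau (2025) show that the variance is one for edge eigenvectors. He, Huang and Wang (2025) prove joint normality of the edge eigenvectors of Erdős–Rényi adjacency matrices of polynomial degree. We need a statement for regularized Laplacians of SBMs, including polylogarithmic degrees, and we prove one.

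Section 2 describes the estimators and the construction. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplemental Materials.

*Notation.* We write $[r]=\{1,\dots,r\}$, $\ell=\log n$, $\iota$ for a vector of ones and $e_k$ for a coordinate vector, padded with zeros when needed. The norm $\|\cdot\|$ is Euclidean or spectral. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. "W.p.a.1" means with probability approaching one. Results of MSZ are numbered as in arXiv:1809.01028.

## 2 Methodology

### 2.1 The model

The nodes are divided into communities $\mathcal C_1,\dots,\mathcal C_{K_0}$ of sizes $n_k=n\pi_k+O(1)$, with $\pi_k>0$. Let $k(i)$ be the label of node $i$, $Z$ the membership matrix, and $\Pi=\mathrm{diag}(\pi)$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means given by $P=\rho_nZHZ^T$. This is a DCSBM whose degree parameters all equal one. Put
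$$d=n\rho_n,\qquad W=(A-EA)/\sqrt d .$$

### 2.2 The estimators

Let $\hat d_i$ be the degree of node $i$, $D_\tau=\mathrm{diag}(\hat d_i+\tau)$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$. Order the eigenvectors of $L_\tau$ by decreasing absolute eigenvalue. Let $\hat u_i(K)$ collect the $i$-th entries of the first $K$ of them, and set $\hat\nu_{iK}=\hat u_i(K)/\|\hat u_i(K)\|$.

The partition $\hat Z_K$ is obtained by k-means on $\{\hat\nu_{iK}\}$ with $K$ centroids. Each of its groups is then tentatively split by 2-means on $\{\hat\nu_{i,K+1}\}$. The *gain* of a split is the decrease in the sum of squares divided by the size of the group. Keeping only the split with the largest gain gives $\hat Z^b_{K+1}$. As in MSZ, k-means refers to a global minimizer.

Given a partition, and nodes $i,j$ in its groups $\mathcal D,\mathcal D'$, define
$$\hat P_{ij}=\hat d_i\hat d_j\frac{\sum A_{i'j'}}{\sum\hat d_{i'}\hat d_{j'}},$$
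where both sums run over $i'\in\mathcal D$, $j'\in\mathcal D'$, $i'\ne j'$. The pseudo-LR and its ratios are
$$L_n(K)=\frac12\sum_{i\ne j}\left(\frac{\hat P_{ij}(\hat Z^b_{K+1})}{\hat P_{ij}(\hat Z_K)}-1\right)^2,\qquad R(K)=\frac{L_n(K)}{L_n(K-1)}.$$
Here $L_n(0)=c_\eta n^2$ for a constant $c_\eta>0$, and a zero denominator gives $R(K)=\infty$. The estimators are
$$\hat K_1=\arg\min_{1\le K\le K_{\max}}R(K),\qquad \hat K_2=\min(\hat K_1,\tilde K_2),$$
where $\tilde K_2$ is the first $K\le K_{\max}$ with $R(K)\le h_n$, or $K_{\max}$ if there is none.

### 2.3 Construction of the community sizes

Fix $r\ge1$ and $\mathcal J\subset[r]$. For large $K_0$, let
$$q=\lceil\log\log K_0\rceil,\qquad \Delta_m=K_0^{-1-2/m},\quad m\in[r].$$
For each $m\in[r]$ we create a *tier* of communities.

- If $m\in\mathcal J$, tier $m$ has $2q+1$ communities, with proportions $(3/4)^j\Delta_m$ for $-q\le j\le q$.
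- If $m\notin\mathcal J$, tier $m$ has $q^2$ communities, each with proportion $\Delta_m/q$.

Communities $1,\dots,25$ are *large*, and all others are *small*. Small communities outside the tiers have proportion $K_0^{-5}$. The large communities share the remaining mass equally.

## 3 Theory

### 3.1 Properties of the noise eigenvectors

**Assumption 1.** $K_0$, $\pi$ and $H$ do not vary with $n$. The matrix $H$ is positive definite, has positive entries, and satisfies $H\pi=\iota$.

**Assumption 2.** $\ell^{500}\le d\le n\ell^{-500}$ and $\tau\ge0$.

The condition $H\pi=\iota$ makes all expected degrees asymptotically equal to $d$. The regularizer $\tau$ may depend on the data. We have not optimized the exponent 500.

Let $v_a$ be the $(K_0+a)$-th eigenvector of $L_\tau$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and fix $m\ge1$ and $k\in[K_0]$.*

1. *W.p.a.1, there is an orthogonal matrix $O$ with $\sum_i\|O\hat u_i(K_0)-n_{k(i)}^{-1/2}e_{k(i)}\|^2\le C\ell/d$.*
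2. *The empirical law of $\sqrt n\,(v_1(i),\dots,v_m(i))$, $i\in\mathcal C_k$, converges weakly in probability to the standard normal law on $\mathbb R^m$.*
3. *If $f$ is bounded and Lipschitz and $z_i=n^{-1/2}f(\sqrt n\,v_1(i))\mathbf 1\{i\in\mathcal C_k\}$, then $|z^TWz|\ge\pi_k^2(z^Tv_1)^2-o_p(1)$.*

Part (1) is a standard perturbation bound. Part (2) covers eigenvectors from the two ends of the spectrum jointly, as the ordering by absolute value requires. Part (3) is used to bound $L_n(K_0)$ from below.

### 3.2 Properties of the estimated memberships

**Assumption 3.** $\pi$ is constructed as in Section 2.3, and $K_0\ge K^*(r)$ for a sufficiently large constant $K^*(r)$.

For a set of nodes $\mathcal D$, let $p(\mathcal D)=Z^T\mathbf 1_{\mathcal D}/\#\mathcal D$ be its composition.

**Theorem 3.2.** *Let Assumptions 1–3 hold and $0\le m\le r$. Let $\mathcal D$ be the group of $\hat Z_{K_0+m}$ that is split, and $\mathcal D_1,\mathcal D_2$ its two parts. There is $c>0$, depending only on $\pi$, such that the following hold w.p.a.1.*

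1. *Every group of $\hat Z^b_{K_0+m+1}$ has at least $cn$ nodes.*
2. *If $m\in\mathcal J$, then $|p_k(\mathcal D_1)-p_k(\mathcal D_2)|\ge c$ for some small community $k$.*
3. *If $m\notin\mathcal J$, all but at most $nd^{-3/4}$ nodes of $\mathcal D$ belong to one large community.*
4. *If $m=0$, the unit vector $z$ proportional to $\mathbf 1_{\mathcal D_1}/\#\mathcal D_1-\mathbf 1_{\mathcal D_2}/\#\mathcal D_2$ satisfies $|z^TWz|\ge c$.*

Thus the split detects real community structure at the steps in $\mathcal J$, and only noise at the other steps.

### 3.3 Properties of the pseudo-LR and the estimators

**Theorem 3.3.** *Under Assumptions 1–3, w.p.a.1,*
$$cn/\rho_n\le L_n(K_0)\le Cn/\rho_n,$$
$$cn^2\le L_n(K_0+m)\le Cn^2\quad\text{for } m\in\mathcal J,$$
$$L_n(K_0+m)\le Cn/\rho_n\quad\text{for } m\in[r]\setminus\mathcal J .$$

The same pattern arises for every $H$ allowed by Assumption 1. We now use the freedom in $H$ to make the true drop shallow.

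Let $\phi_1=\iota$. For $2\le j\le K_0$, let $\phi_j\in\mathbb R^{K_0}$ be constant on the first $K_0+1-j$ coordinates, vanish after coordinate $K_0+2-j$, and have mean zero and variance one under $\pi$. These vectors are orthonormal under $\pi$. Set
$$H=\sum_{j=1}^{K_0}\lambda_j\phi_j\phi_j^T,\qquad1=\lambda_1>\lambda_2>\dots>\lambda_{K_0}>0,\tag{3.1}$$
with $\lambda_2$ so small that all entries of $H$ lie in $[1/2,2]$. This matrix satisfies Assumption 1.

**Theorem 3.4.** *Let $2\le s\le r$ and $\mathcal J=[r]\setminus\{s\}$. Let Assumptions 2 and 3 hold, let $H$ be given by (3.1), and let $K_0+s\le K_{\max}\le K_0+r$. There is $c_0>0$, depending only on $\pi$, such that the following hold whenever $\lambda_{K_0}\le c_0\lambda_{K_0-1}$.*

1. *With $\tau$ equal to the average degree, the model satisfies Assumptions 1–5 of MSZ, and their Assumption 6 holds w.p.a.1.*
2. *$P(\hat K_1=K_0+s)\to1$.*
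3. *If $n\rho_nh_n\le c_0\lambda_{K_0}^{-2}$, then $P(\hat K_2=K_0+s)\to1$.*

**Corollary 3.5.** *Let $\rho_n$ satisfy Assumption 2, let $\tau$ be the average degree, and let $h_n>0$ be deterministic. Then $\hat K_2$ is consistent in every DCSBM satisfying the assumptions of MSZ, for every fixed $K_{\max}\ge K_0$, if and only if $h_n\to0$ and $n\rho_nh_n\to\infty$.*

We add three comments. First, sufficiency in Corollary 3.5 is Theorem 3.4 of MSZ, and our contribution is necessity. A lower bound on $L_n(K_0)$ would not be enough for this, since $\hat K_2\le\hat K_1$ and a consistent $\hat K_1$ would rescue a threshold that is too small. Second, the parameters are fixed as $n$ grows, and $\hat K_2$ with the threshold recommended by MSZ is consistent in these very models. The failure therefore belongs to the minimum-ratio rule. Third, the examples have many communities of very unequal sizes, so they do not conflict with the simulations of MSZ.

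## 4 Conclusion

Beyond the true number of communities, the pseudo-LR can move between its under-fitted order and its just-fitted upper bound in any prescribed finite pattern. Its first sharp drop identifies $K_0$, but its deepest drop need not. The one-sided guarantee for $\hat K_1$ and the rate conditions for $\hat K_2$ are therefore best possible under the assumptions of MSZ. Our arguments do not reach degrees of order $\log n$, and they do not decide whether $\hat K_1$ is consistent for small $K_0$ or for balanced communities.

# Supplemental Materials

## A Proofs of results in Section 3

Let $I_k$ be the diagonal projection onto $\mathcal C_k$. Let $G$ be symmetric with independent entries
$$G_{ij}\sim N\big(0,(1+\mathbf 1\{i=j\})H_{k(i)k(j)}/n\big),\qquad i\le j.$$
Its law is invariant under conjugation by the group $\mathcal O=O(n_1)\times\dots\times O(n_{K_0})$. The quoted results (Q1)–(Q4) and Lemmas B.1–B.4 are in Section B. By (Q1), (Q2) and Chernoff's bound, w.p.a.1,
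$$\mathrm{dist}(\mathrm{sp}(W),[-2,2])\le\ell^{-80},\qquad\max_i|\hat d_i/d-1|\le C\sqrt{\ell/d},\tag{A.1}$$
where dist is the Hausdorff distance. We work on this event.

### A.1 Proof of Theorem 3.1

**Step 1. Reduction to $W$.** Let $N=(d+\tau)^{1/2}D_\tau^{-1/2}$, so that $\|N-I\|\le C\sqrt{\ell/d}$. In spectral norm,
$$(d+\tau)d^{-1/2}L_\tau=M+W+O(\sqrt{\ell/d}),\qquad M=NPN/\sqrt d .$$
The matrix $M$ has rank $K_0$, its range is that of $NZ$, and its nonzero eigenvalues are at least $c\sqrt d$. The Davis–Kahan theorem gives part (1).

By (A.1), $W$ has at least $2K_0+m$ eigenvalues above $2-C\ell^{-80}$. Weyl's inequalities then show that the rescaled eigenvalue of $v_a$, $a\le m$, has absolute value $2+O(\ell^{-80})$. Hence $\|Mv_a\|\le C$, so $v_a^TMv_a\le C/\sqrt d$ and $|v_a^TWv_a|\ge2-\ell^{-20}$.

Let $\tilde v_a$ be $v_a$ with its entries of absolute value above $\ell^{25}n^{-1/2}$ set to zero. Lemma B.3 gives
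$$\|v_a-\tilde v_a\|\le C\ell^{-1/2},\qquad\epsilon_a\tilde v_a^TW\tilde v_a\ge2-C\ell^{-1/2}\tag{A.2}$$
for some signs $\epsilon_a$. There are finitely many sign patterns, and we treat each separately.

Put $\delta=\ell^{-1/4}$. Call $(y_1,\dots,y_m)$ *admissible* if $\|y_a\|\le1$ and $|y_a^Ty_b-\mathbf 1\{a=b\}|\le\delta$ for all $a,b$. Call it *extremal* if also $\epsilon_ay_a^TGy_a\ge2-\delta$ for all $a$. Let $\mathcal E^\pm$ be the spectral subspace of $\pm G$ for $[2-\sqrt\delta,\infty)$. By (Q1), w.p.a.1 these spaces have dimension $o(n)$, and each $y_a$ in an extremal tuple is within $o(1)$ of $\mathcal E^{\epsilon_a}$.

**Step 2. Second moments within a community.** Let $\Sigma=\mathrm{diag}(\epsilon_a)$ and let $\Omega$ be a symmetric $m\times m$ matrix. The matrix $H\Pi$ is stochastic, with positive entries and stationary law $\pi$. Thus $I+H\Pi$ is invertible and $I-H\Pi$ has range $\pi^\perp$. Solving entry by entry, we find symmetric matrices $\Xi_l$ with
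$$\Xi_l-\sum_{l'}H_{ll'}\pi_{l'}\Sigma\Xi_{l'}\Sigma=(\mathbf 1\{l=k\}-\pi_k)\Omega,\qquad l\in[K_0].$$
For small fixed $t>0$, apply (Q3) with
$$X=\Sigma\otimes G+t\Omega\otimes(I_k-\pi_kI),\qquad Y=I+t\sum_l\Xi_l\otimes I_l .$$
The matrix $E[GI_lG]$ is diagonal with entries $H_{k(i)l}\pi_l+O(1/n)$, so the terms of order $t$ cancel. This gives $\lambda_{\max}(X)\le2+Ct^2+o_p(1)$. Evaluate $X$ on the stacked vector $(y_1,\dots,y_m)$. Since $t$ and $\Omega$ are arbitrary, uniformly over extremal tuples,
$$y_a^TI_ky_b=\pi_k\mathbf 1\{a=b\}+o_p(1).\tag{A.3}$$

Next take $X=G-tI_kGI_k$ and $Y=I+t\sum_l\xi_lI_l$, where $(I-H\Pi)\xi=-2H_{kk}\pi_k(e_k-\pi_k\iota)$. Now (Q3) gives $\lambda_{\max}(X)\le2-2tH_{kk}\pi_k^2+Ct^2+o_p(1)$. By Cauchy–Schwarz, $1=(e_k^TH\pi)^2\le H_{kk}\,\pi^TH\pi=H_{kk}$. Taking $t$ small, we get w.p.a.1
$$(I_ky)^TG(I_ky)\ge\pi_k^2\|y\|^2\quad\text{for all }y\in\mathcal E^+.\tag{A.4}$$

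**Step 3. Parts (2) and (3) for $G$.** We use the net argument from Milman's proof of Dvoretzky's theorem. Replace $G$ by $OGO^T$, with $O$ independent and Haar distributed on $\mathcal O$. For fixed $y$ of bounded norm, $I_kOy$ is uniform on a sphere. By concentration on the sphere, the average of $\exp(\mathrm i\sqrt n[Oy]_j)$ over $j\in\mathcal C_k$ is within any fixed $\eta>0$ of $\exp(-\|I_ky\|^2/(2\pi_k))$, except with probability $e^{-cn}$.

A bounded ball in $\mathcal E^++\mathcal E^-$ has an $\eta$-net of size $e^{o(n)}$, and both expressions are Lipschitz in $y$. The approximation is therefore uniform on that ball. Together with (A.3), this gives, for each fixed $\theta\in\mathbb R^m$ and uniformly over extremal tuples,
$$\frac1{n_k}\sum_{j\in\mathcal C_k}\exp\Big(\mathrm i\sqrt n\sum_a\theta_ay_a(j)\Big)=e^{-\|\theta\|^2/2}+o_p(1).\tag{A.5}$$

Define $z(y)$ as in part (3), with $y$ in place of $v_1$. It is Lipschitz in $y$. Let $\mathcal V=I_k\mathcal E^+$, and let $\mathcal V'$ be its orthogonal complement in the range of $I_k$. Given $G$, now let $O$ be Haar distributed on the orthogonal group of $\mathcal V'$, acting as the identity elsewhere. Then $O$ fixes $\mathcal E^+$ pointwise. Also, $OGO^T$ has the law of $G$, because its law is $\mathcal O$-invariant and it lies on the orbit of $G$.

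Fix $y$ in the unit ball of $\mathcal E^+$ and write $z(y)=z_1+z_2\in\mathcal V\oplus\mathcal V'$. The mean of $z^TOGO^Tz$ over $O$ is $z_1^TGz_1+o_p(1)$, since the trace of $G$ on $\mathcal V'$ is $\mathrm{tr}(I_kG)+O(\dim\mathcal V)=o_p(n)$. By (A.4),
$$z_1^TGz_1\ge\pi_k^2\|z_1\|^2\ge\pi_k^2(z^Ty)^2 .$$
Concentration and a net again make this uniform. Hence, uniformly over $\|y\|\le1$ with $y^TGy\ge2-\delta$,
$$z(y)^TGz(y)\ge\pi_k^2(z(y)^Ty)^2-o_p(1).\tag{A.6}$$

**Step 4. Transfer to $W$.** Flat vectors are defined before Lemma B.1. Consider the flat admissible tuples for which the error in (A.5) exceeds a fixed $\eta>0$. If there are any, let $F(X)$ be the supremum of $\sum_a\epsilon_ay_a^TXy_a$ over them. W.p.a.1 none is extremal, so $F(G)\le2m-\delta+mn^{-c}$. The variance of $F(G)$ is $O(1/n)$ by Gaussian concentration. Lemma B.1 therefore gives $F(W)\le2m-\delta/2$ w.p.a.1. By (A.2), $(\tilde v_a)$ is not one of these tuples. This proves part (2).

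For part (3), suppose $\epsilon_1=1$; otherwise use $-W$ and $-G$. Put $t=\ell^{-1/3}$ and
$$F(X)=\sup_{y\text{ flat},\ \|y\|\le1}\Big\{y^TXy-t\big[z(y)^TXz(y)-\pi_k^2(z(y)^Ty)^2\big]\Big\}.$$
Since $t=o(\delta)$, (A.6) gives $F(G)\le2+o_p(t)$. As above, the same bound holds for $F(W)$. Substitute $y=\tilde v_1$ and use (A.2), noting that $\ell^{-1/2}=o(t)$. ∎

### A.2 Proof of Theorem 3.2

We first analyze the algorithm on the limiting distribution. Let $\kappa\sim\pi$, let $g_1,g_2,\dots$ be independent standard normal variables, and let $\nu^{(m)}$ be the unit vector proportional to
$$(e_\kappa,\sqrt{\pi_\kappa}g_1,\dots,\sqrt{\pi_\kappa}g_m).$$
Given $\kappa=k$, its support is the hemisphere $\mathbb S_k=\{(xe_k,\xi):x\ge0,\ x^2+\|\xi\|^2=1\}$.

Take any $K=K_0+m$ centroids minimizing the *cost* $E\min_\alpha\|\nu^{(m)}-\alpha\|^2$. The *cell* of a centroid is the event that it is the nearest one. For an optimal solution, provided the support has at least $K$ points, all cells have positive mass, ties have probability zero, and each centroid is the mean of its cell (Graf and Luschgy, 2000, Section 4).

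A split of a cell $V$ is coded by a two-valued variable $\psi$ with conditional mean zero and variance one. Its gain is $\|E[\psi\nu^{(m+1)}\mid V]\|^2$. Let $Q(V)$ be the largest gain, which 2-means attains. A cell maximizing $Q$ is called *selected*.

In Steps 1–3, $o(1)$ refers to $K_0\to\infty$, uniformly over optimal solutions, and constants depend only on $r$.

**Step 1. Bounds on the gain, and the case $m=0$.** Put $\sigma(x)=\sum_{k\le K_0}\sqrt{\pi_k}x_k$. Then $0\le\sigma(\nu^{(m)})\le1/5$, and $\nu^{(m+1)}$ is the projection of $(\nu^{(m)},\sigma(\nu^{(m)})g_{m+1})$ onto the unit ball. For a cell $V$ with centroid $\alpha$,
$$c\,\sigma(\alpha)^2\le Q(V)\le1-\|\alpha\|^2+\sigma(\alpha)/5\le1-\|\alpha\|^2+0.04.\tag{A.7}$$
The lower bound follows from $\psi=\mathrm{sign}(g_{m+1})$. For the upper bound, the gain is at most the total conditional variance, which the projection does not increase.

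When $m=0$, the cells are the communities, and (A.7) shows that a large one, say $k$, is selected. On this cell, $\nu^{(1)}$ is within $\sqrt3\pi_k/2$ of $(e_k,\sqrt{\pi_k}g_1)$ in $L^2$. Comparing an optimal split $\psi(g_1)$ with $\mathrm{sign}(g_1)$ gives
$$|E[\psi(g_1)g_1]|\ge E|g_1|-\sqrt3/5>0.4.\tag{A.8}$$

From now on let $m\ge1$ and $\Delta=\Delta_m$. An outcome is *exceptional* if $\kappa$ is small and either $\kappa$ is in no tier or $\|(g_1,\dots,g_{m+1})\|>K_0^{1/4}$. This has probability at most $2K_0^{-4}=o(\Delta)$. The non-exceptional part of a tier community $k$ is its *core*. The core has mass $(1-o(1))\pi_k$, and on it $\nu^{(m)}$ and $\nu^{(m+1)}$ are within $K_0^{-1/4}$ of $e_k$.

Tiers before $m$ have total mass $o(\Delta)$. Communities in later tiers have $\pi_k\ge(4/3)^q\Delta$, so Lemma B.4(3) applies to them. By Lemma B.4(1), exceptional outcomes form an $o(1)$ fraction of every cell. In conditional $L^2$ we therefore have $\nu_k^{(m)}=\mathbf 1\{\kappa=k\}+o(1)$ for small $k$ in every cell. Likewise, $\nu^{(m+1)}=e_\kappa+o(1)$ in every cell that meets no large community.

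**Step 2. The case $m\in\mathcal J$.** We claim that some centroid has $\|\alpha\|^2<0.9$. Suppose not. Then every cell has total variance at most $0.1$. For $k$ in tier $m$, this gives $\alpha_k(1-\alpha_k)\le0.1+o(1)$, so $\alpha_k\le1/8$ or $\alpha_k\ge7/8$.

Call $k$ *resolved* if some centroid has $\alpha_k\ge7/8$. The cell of that centroid has mass at most $8\pi_k/7$, so $\pi_k\ge c\Delta$ by Lemma B.4(1). The heaviest member of the tier is resolved, by Lemma B.4(3). Let $k$ be the lightest resolved member.

The cores of the lighter members have total mass $(3-o(1))\pi_k$. Their squared distance to every centroid is at least $1+0.9-1/4-o(1)$. Move the centroid that resolves $k$ to the origin, after which every outcome costs at most one. We lose at most $8\pi_k/7$ and save at least $(1.95-o(1))\pi_k$. This contradicts optimality and proves the claim.

Let $V$ be a cell with $\|\alpha\|^2<0.9$, and let $w$ be its mass. By Lemma B.4(3), it meets no large community and no core of a later tier. Hence cores of tier $m$ make up a fraction $1-o(1)$ of $V$.

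Suppose one such core has mass $a>0$ in $V$ and also meets another cell. Following Hartigan (1975), reassign this mass to the other cell and recenter what remains of $V$. The reassignment costs at most $CaK_0^{-1/4}$. The recentering saves at least $ca^2/w$, because the core is at distance at least $1-\sqrt{0.9}-o(1)$ from $\alpha$. Optimality gives $a/w\le CK_0^{-1/4}$.

Since $qK_0^{-1/4}\to0$, a fraction $1-o(1)$ of $V$ consists of entire cores of tier $m$. Their masses decay geometrically, so the heaviest, say $k$, has share $t\ge1/4-o(1)$. Also $t=\alpha_k+o(1)\le\sqrt{0.9}+o(1)$. Splitting off community $k$ gives
$$Q(V)\ge t(1-t)-o(1)\ge\sqrt{0.9}-0.9-o(1)>0.048.$$
By (A.7), the centroid of a selected cell has squared norm at most $0.992$, so this cell meets no large community. Its optimal split thus satisfies $\|E[\psi e_\kappa\mid V]\|^2\ge0.048-o(1)$. In particular, *the shares of some small community in the two parts differ.*

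**Step 3. The case $m\in[r]\setminus\mathcal J$.** Each community $k$ in tiers $1,\dots,m$ has $\pi_k=o(\Delta)$, and so has share $o(1)$ in every cell. Its core is at squared distance $1+\|\alpha\|^2+o(1)$ from each centroid $\alpha$. Adding a centroid at the origin would save at least $q\Delta(\min_\alpha\|\alpha\|^2-o(1))$. By Lemma B.4(2), some centroid has norm $o(1)$.

These cores therefore lie in cells with $\|\alpha\|=o(1)$. By Lemma B.4(3), all other non-exceptional outcomes lie in cells with $\|\alpha\|=1-o(1)$. Every cell is of one of these two types. In a cell of the first type, the gain is at most the top eigenvalue of the conditional covariance, so
$$Q(V)\le\max_kP(\kappa=k\mid V)+o(1)=o(1).$$
The centroid nearest to $e_1$ has a cell with $Q\ge c$, by (A.7). A selected cell is thus of the second type, and (A.7) gives $\sigma(\alpha)\ge c$ for its centroid.

Small communities contribute $o(1)$ to $\sigma(\alpha)$, so $\alpha_k\ge c$ for some large $k$. The cell meets $\mathbb S_k$, and Lemma B.4(3) gives $\alpha=(\alpha_ke_k,b)+o(1)$ with $\|b\|\le\beta$ for a constant $\beta<1$.

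Take $x=(x_le_l,\xi)\in\mathbb S_l$ with $l\ne k$. Then
$$\|x-\alpha\|^2\ge2-2\beta\|\xi\|-o(1).$$
There are centroids within $o(1)$ of the origin and, if $\xi\ne0$, of $(0,\xi/\|\xi\|)\in\mathbb S_1$. So the squared distance from $x$ to its nearest centroid is at most $\min(1,2-2\|\xi\|)+o(1)$, which is smaller by at least $1-\beta-o(1)$. Hence *the closed Voronoi region of a selected cell is disjoint from $\mathbb S_l$ for all $l\ne k$.*

**Step 4. Passage to the sample.** Fix $K_0$ large enough for Steps 1–3, and rotate the first $K_0$ coordinates as in Theorem 3.1(1). Every subsequence of $n$ has a further subsequence along which the conclusions of Theorem 3.1 hold almost surely, for a countable family of functions $f$ that is dense in Gaussian $L^2$. Along it, the empirical law of $(k(i),\hat\nu_{iK},\hat\nu_{i,K+1})$ converges to the law of $(\kappa,\nu^{(m)},\nu^{(m+1)})$.

We argue as in Pollard (1981). The empirical costs converge uniformly over centroids in the unit ball, so every limit of sample centroids is optimal. Cells have positive mass and ties are null, so the conditional laws in the cells converge. The same reasoning applies to 2-means within each cell, and hence to the gains. Every limit of the sample centroids, selected index and split is therefore one of the solutions studied above.

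This argument also shows that the set of those solutions is compact, and that masses and compositions are continuous on it. Parts (1) and (2) follow, with $c$ depending only on $\pi$.

For part (3), the limiting selected region is at positive distance from $\bigcup_{l\ne k}\mathbb S_l$; this also holds when $m=0$. If $i\in\mathcal C_l$ and $\|\sqrt{n_l}\hat u_i(K_0)-e_l\|\le\eta$, then $\hat\nu_{iK}$ is within $2\eta$ of $\mathbb S_l$. By Theorem 3.1(1), this condition fails for only $O(n\ell/d)=o(nd^{-3/4})$ nodes. Taking $\eta$ small proves part (3).

For part (4), the entries $\sqrt nz_i$ are bounded. Jointly with $(k(i),\sqrt nv_1(i))$, their empirical law converges to that of $\pi_k^{-1/2}\psi(g_1)\mathbf 1\{\kappa=k\}$. Approximate $\pi_k^{-1/2}\psi$ by the functions $f$. Theorem 3.1(3), $\|W\|\le3$ and (A.8) give $\liminf|z^TWz|\ge0.16\pi_k^3$. ∎

### A.3 Proof of Theorem 3.3

Consider any step at which all groups have at least $cn$ nodes. For a group $\mathcal D$, let $\mathrm{vol}(\mathcal D)=\sum_{i\in\mathcal D}\hat d_i$ and $\chi_{\mathcal D}=d\,\mathbf 1_{\mathcal D}/\mathrm{vol}(\mathcal D)$. Since $\|W\|\le3$,
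$$\chi_{\mathcal D}=(1+O(d^{-1/2}))\mathbf 1_{\mathcal D}/\#\mathcal D .$$
Define $\Gamma(\mathcal D,\mathcal D')=\rho_n^{-1}\chi_{\mathcal D}^TA\chi_{\mathcal D'}$. Then
$$\Gamma(\mathcal D,\mathcal D')=\chi_{\mathcal D}^TZHZ^T\chi_{\mathcal D'}+nd^{-1/2}\chi_{\mathcal D}^TW\chi_{\mathcal D'}+O(1/n)=p(\mathcal D)^THp(\mathcal D')+O(d^{-1/2}).\tag{A.9}$$
In particular, $\Gamma$ is bounded away from zero and infinity. For $i\in\mathcal D$ and $j\in\mathcal D'$, we have $\hat P_{ij}=\hat d_i\hat d_j\Gamma(\mathcal D,\mathcal D')(1+O(1/n))/(nd)$.

Now let $\mathcal D=\mathcal D_1\cup\mathcal D_2$ be the split group. Put $\gamma=p(\mathcal D_1)-p(\mathcal D_2)$ and
$$\Lambda=\Gamma(\mathcal D_1,\mathcal D_1)-2\Gamma(\mathcal D_1,\mathcal D_2)+\Gamma(\mathcal D_2,\mathcal D_2)=\gamma^TH\gamma+O(d^{-1/2}).$$
One of these three values of $\Gamma$ differs from $\Gamma(\mathcal D,\mathcal D)$ by at least $|\Lambda|/4$. Also, each $p(\mathcal D_a)-p(\mathcal D)$ is $\gamma$ times a number in $[-1,1]$. Consequently,
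$$cn|\Lambda|-C\le L_n(K)^{1/2}\le Cn\big(\|H\gamma\|+d^{-1/2}\big).\tag{A.10}$$
The constants depend on $H$ only through upper and lower bounds on its entries.

We apply Theorem 3.2. For $m\in\mathcal J$ we have $\|\gamma\|\ge c$, and positive definiteness gives the order $n^2$. For $m\notin\mathcal J$ we have $\gamma=O(d^{-3/4})$, so $L_n(K_0+m)\le Cn^2/d=Cn/\rho_n$. For $m=0$, we have $Z^T(\chi_{\mathcal D_1}-\chi_{\mathcal D_2})=O(d^{-1/2})$, and the first equality in (A.9) gives
$$\Lambda=d^{-1/2}\Big(\frac n{\#\mathcal D_1}+\frac n{\#\mathcal D_2}\Big)z^TWz+O(1/d).$$
Thus $|\Lambda|\ge cd^{-1/2}$ and $L_n(K_0)\ge cn^2/d$. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

Since the entries of $H$ lie in $[1/2,2]$, the constants $c,C$ below depend only on $\pi$. All bounds hold w.p.a.1.

**Step 1. The under-fitted statistics.** For $K\le K_0$, let $\mathcal P_K$ be the partition that merges the first $K_0+1-K$ communities and keeps the others separate. The vectors $\phi_1,\dots,\phi_K$ form an orthonormal basis of the functions that are constant on its groups. The normalized rows of $(\phi_1,\dots,\phi_K)$ therefore take $K$ orthonormal values, one on each group.

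The $\lambda_j$ are distinct, so by Davis–Kahan the $j$-th sample eigenvector is within $o_p(1)$ of $\pm Z\phi_j/\sqrt n$. For $K<K_0$, it follows that $\hat Z_K$ and $\hat Z^b_{K+1}$ agree with $\mathcal P_K$ and $\mathcal P_{K+1}$ up to $o_p(n)$ nodes. Up to sign, $\gamma$ converges to a nonzero multiple of $\Pi\phi_{K+1}$. Since $H\Pi\phi_j=\lambda_j\phi_j$, (A.10) gives
$$c\lambda_{K+1}^2n^2\le L_n(K)\le C\lambda_{K+1}^2n^2,\qquad1\le K<K_0.\tag{A.11}$$

**Step 2. Comparison of the two drops.** For $k>2$, the vector $e_k$ lies in the span of $\phi_1,\dots,\phi_{K_0-1}$. Theorem 3.2(2) thus gives $\gamma^TH\gamma\ge c\lambda_{K_0-1}$ at every step in $\mathcal J$. As $s-1\in\mathcal J$ and $s\notin\mathcal J$, (A.11) and the proof of Theorem 3.3 yield
$$R(K_0+s)\le\frac C{\lambda_{K_0-1}^2d},\qquad R(K_0)\ge\frac c{\lambda_{K_0}^2d}.$$
Every other $R(K)$ with $K\le K_0+r$ has a numerator of order $n^2$ and a denominator $O(n^2)$, so it is bounded away from zero. For $c_0$ small, part (2) follows. Under the condition of part (3), $R(K)>h_n$ for all $K<K_0+s$. Then $\tilde K_2\ge K_0+s$, which proves part (3).

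**Step 3. The assumptions of MSZ.** Their Assumption 1 (positive entries, full rank, bounded degree parameters) and Assumption 4 (degree and regularizer) are immediate. The matrix in their Assumption 2 has the distinct eigenvalues $\lambda_j/2$. Their Assumption 3 asks for unique population partitions and a unique best split. It holds because the normalized rows take exactly $K$ values and only the merged group has positive gain.

Their Assumption 5 excludes certain aggregated block matrices. The equations defining the excluded set force the last principal $2\times2$ minor to vanish, which is impossible for positive definite $H$. Their Assumption 6 is Theorem 3.2(1) with $m=0$. This proves part (1).

**Step 4. Necessity in Corollary 3.5.** If $n\rho_nh_n$ is bounded along a subsequence, choose $\lambda_{K_0}$ so small that part (3) applies along it. If $h_n\ge h>0$ along a subsequence, choose $\lambda_2$ so small that (A.11) gives $R(1)\le C\lambda_2^2/c_\eta<h$. Then $\hat K_2=1$ w.p.a.1 along that subsequence. ∎

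## B Technical lemmas

We use four published results, in the following forms.

**(Q1)** (Erdős et al., 2012, local law and rigidity.) With probability at least $1-n^{-10}$, the eigenvalues of $G$ are within $n^{-c}$ of the corresponding quantiles of the semicircle law on $[-2,2]$. On the same event, for $2+\ell^{-7}\le\zeta\le3$, the diagonal entries of $(\zeta-G)^{-1}$ are within $n^{-c}$ of the root $x\in(0,1)$ of $x+1/x=\zeta$.

That paper assumes that the variances in each row sum to exactly one. Here they sum to $1+O(1/n)$. Rescaling and adjusting the diagonal removes the discrepancy at a cost of $O(\ell/\sqrt n)$ in norm. Real $\zeta$ is reached from $\zeta+\mathrm in^{-1/2}$ by the resolvent identity.

**(Q2)** (Brailovskaya and van Handel, 2024, spectrum universality.) Let $G'$ be the centered Gaussian matrix with the covariance of $W$. W.p.a.1,
$$\mathrm{dist}(\mathrm{sp}(W),\mathrm{sp}(G'))\le C\big(\sqrt{\ell/n}+d^{-1/6}\ell^{2/3}+d^{-1/2}\ell\big).$$
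We realize $G'$ by deleting the diagonal of $G$ and multiplying its blocks by $(1-\rho_nH_{kl})^{1/2}$. Then $\|G-G'\|\le C(\rho_n\|G\|+\max_i|G_{ii}|)$.

**(Q3)** (Lehner, 1999; Bandeira et al., 2023, Corollary 2.2 and Lemma 2.4, applied to $X+CI$.) Let $X=X_0+\bar X$ be symmetric Gaussian of dimension $O(n)$, with mean $X_0$. Suppose $\|X_0\|$ and $\|E\bar X^2\|$ are bounded and the covariance matrix of the entries has norm $O(1/n)$. For deterministic positive definite $Y$,
$$\lambda_{\max}(X)\le\lambda_{\max}(X_0+Y^{-1}+E[\bar XY\bar X])+o_p(1).$$

**(Q4)** (Klein and Rio, 2005.) Let $F$ be the maximum of finitely many sums $\sum_ef_e(X_e)$, with the $X_e$ independent. Suppose the summands are centered and bounded by $U$, and each sum has variance at most $v$. Then
$$P(|F-EF|\ge t)\le2\exp\{-t^2/(2v+4U\,EF+3Ut)\}.$$

Assumptions 1 and 2 are in force in Lemmas B.1–B.3. Call $y\in\mathbb R^n$ *flat* if $\|y\|\le\ell^7$ and $\|y\|_\infty\le\ell^{32}n^{-1/2}$. The first lemma is a quantitative form of the Lindeberg argument for ground states (Chatterjee, 2005; Carmona and Hu, 2006).

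**Lemma B.1.** *Fix an integer $p$. Let $\mathcal F$ be a nonempty deterministic set of pairs $(B,a)$, where $|a|\le n$ and $B=\sum_{j\le p}\pm y_jy_j^T$ with $y_j$ flat. Let $F(X)=\sup_{\mathcal F}\{\mathrm{tr}(BX)+a\}$. For large $n$, uniformly in $\mathcal F$,*
$$P\big(|F(W)-EF(G)|>\ell^{-6}\big)\le\exp(-n\ell^{-41}).$$

*Proof.* We may assume that $\log\#\mathcal F\le Cn\ell$ and $a\in n^{-1}\mathbb Z$, since passing to a net and rounding changes $F(X)$ by at most $n^{-2}\|X\|+n^{-1}$. The entries of $B$ are $O(\ell^{64}/n)$, and its nuclear norm is $O(\ell^{14})$.

With $\beta=n\ell^8$, the function $\beta^{-1}\log\sum_{\mathcal F}\exp\{\beta(\mathrm{tr}(BX)+a)\}$ is within $C\ell^{-7}$ of $F$. Its third derivative in any entry is at most $C\beta^2\ell^{192}/n^3$. The third absolute moments of the entries of $W$ and $G'$ sum to at most $Cn/\sqrt d$. Replacing entries one at a time thus changes its mean by at most $C\ell^{208}/\sqrt d$. With the bound on $\|G-G'\|$, this gives $|EF(W)-EF(G)|\le C\ell^{-7}$.

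For each of the $O(n^2)$ values of $a$, apply (Q4) to the maximum of $\mathrm{tr}(BW)$ over the pairs with that value. Here $U\le1/n$ and $v\le C\ell^{28}/n$, and the comparison just proved bounds the mean by $C\ell^{14}$. All these maxima are within $\ell^{-6}/4$ of their means, except with probability $Cn^2\exp(-cn\ell^{-40})$. On that event $F(W)$ is within $\ell^{-6}/4$ of a constant. Since $|F(W)|\le n^2$ always, the lemma follows. ∎

The next lemma shows that vectors made of large entries stay away from the spectral edge. The dyadic decomposition is that of Friedman et al. (1989).

**Lemma B.2.** *W.p.a.1, every $x$ with $\|x\|\le1$ whose nonzero entries exceed $\ell^{25}n^{-1/2}$ in absolute value satisfies*
$$|x^TWx|\le(2-\ell^{-2}/8)\|x\|^2+C\ell^{-4}.$$

*Proof.* Let $\mathcal I_a=\{i:2^{-a-1}<|x_i|\le2^{-a}\}$ and $x^a=x\mathbf 1_{\mathcal I_a}$. Then $\#\mathcal I_a\le4^{a+1}$, and nonempty levels have $4^a\le n\ell^{-50}$, so $0\le a\le\ell$. Call a pair $a\le b$ *near* if $4^{b-a}\le d\ell^{-14}$, and *far* otherwise.

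**Step 1. Near pairs.** For fixed vectors, $(x^a)^TWx^b$ has variance $O(1/n)$ and summands bounded by $2^{1-a-b}/\sqrt d$. After rounding entries toward zero to multiples of $n^{-3}$, there are at most $\exp(C4^b\ell)$ choices of $(x^a,x^b)$. Bernstein's inequality gives, w.p.a.1 and uniformly,
$$|(x^a)^TWx^b|\le C\big(\sqrt{4^b\ell/n}+\ell2^{b-a}/\sqrt d\big)\le C\ell^{-6}.$$
Near pairs thus contribute $O(\ell^{-4})$ in total.

**Step 2. Far pairs.** For each far pair, the contribution of $EA/\sqrt d$ is at most $C\sqrt d\,2^{a+b}/n\le C\ell^{-43}$. It remains to bound the contribution of the edges.

Let $\deg_T(j)$ be the number of neighbors of $j$ in $T$. W.p.a.1, for every set $T$, with $t=\#T$,
$$\sum_{j\notin T}(\deg_T(j)-1)_+\le Ct(\ell+td^2/n).\tag{B.1}$$
Indeed, expose the edges from $T$ to its complement one vertex of $T$ at a time, and stop if a degree exceeds $2d$. At most $2dt$ outside vertices have been reached at any stage. The number of repeated hits is therefore dominated by a binomial variable with mean $O(t^2d^2/n)$. Chernoff's bound gives failure probability at most $n^{-3t}$. Now sum over $T$, and note that under (A.1) the exposure never stops early.

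Let $T_b$ be the union of the levels $a$ with $(a,b)$ far. Then $\#T_b\le C4^b\ell^{14}/d$, and (B.1) gives
$$\sum_{j\in\mathcal I_b}x_j^2(\deg_{T_b}(j)-1)_+\le C\ell^{-22}.\tag{B.2}$$
Put $\omega_a=1-a/(4\ell^2)$. An edge from $i\in\mathcal I_a\subset T_b$ to $j\in\mathcal I_b$ has $a\le b-1$, so
$$2|x_ix_j|/\sqrt d\le\omega_ax_i^2/d+x_j^2/\omega_{b-1}.$$
Sum over these edges, using (A.1) for the first term and (B.2) for the second. The total is at most $\sum_b(\omega_b+1/\omega_{b-1})\|x^b\|^2+C\ell^{-21}$. Finally, $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le1/2$ gives $\omega_b+1/\omega_{b-1}\le2-\ell^{-2}/8$. ∎

**Lemma B.3.** *W.p.a.1, every unit vector $v$ with $|v^TWv|\ge2-\ell^{-20}$ satisfies*
$$\sum_iv_i^2\mathbf 1\{|v_i|>\ell^{25}n^{-1/2}\}\le C/\ell.$$

*Proof.* We treat $v^TWv>0$; the other sign follows by using $-W$ and $-G$. Put $u=\ell^{-3}$.

**Step 1. A Gaussian computation.** Fix sets $S\subset S'$ with $\#S'\le2n\ell^{-50}$. Fix $b$ vanishing on $S'$, with $\|b\|\le3$ and $\|b\|_\infty\le\ell^{31}n^{-1/2}$. Define
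$$J_X(y)=y^T(X-2)y+2b^Ty.$$
Let $F^-(X)$ be its supremum over flat $y$ that vanish on $S$ and have $\|y\|\le1$. Let $F^+(X)$ be its supremum over flat $y$ that vanish on $S'$. We claim that
$$EF^-(G)\le(1-2u)\|b\|^2+Cu^2,\qquad EF^+(G)\ge(1-u)\|b\|^2-Cu^2.\tag{B.3}$$

For $t\in\{u,2u\}$, let $\zeta_t=2+t^2/(1-t)$ and $R_t=(\zeta_t-G)^{-1}$. On the event of (Q1), $R_t=\varphi(G)$, where $\varphi(x)=1/(\zeta_t-\min(x,2+u^2/2))$. This function is bounded by $2\ell^6$ and is $4\ell^{12}$-Lipschitz. It has the same Lipschitz constant on symmetric matrices in Frobenius norm.

By invariance under sign changes, $E\varphi(G)$ is diagonal. Its diagonal entries are $1-t+O(n^{-c})$, by (Q1). Gaussian concentration gives, with probability at least $1-n^{-9}$,
$$b^TR_tb=(1-t)\|b\|^2+O(n^{-c}),\qquad|[R_tb]_i|\le|b_i|+\ell^{13}n^{-1/2}\quad\text{for all }i.$$

For $\|y\|\le1$, completing the square gives $J_G(y)\le b^TR_{2u}b+\zeta_{2u}-2$. On the other hand, $y=R_ub$ is flat, has norm at most $6\ell^6$, and satisfies $J_G(y)\ge b^TR_ub$. Its restriction to $S'$ has norm $O(\ell^{-12})$, so deleting that restriction changes $J_G$ by $O(u^2)$. The complementary event is negligible, since $0\le F^\pm(G)\le C\ell^{14}(1+\|G\|)$. This proves (B.3).

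**Step 2. A union bound.** Consider pairs $(S,x')$ with $\#S\le n\ell^{-50}$, where $x'$ is supported in $S$, has entries in $n^{-2}\mathbb Z$, and has norm at most one. There are at most $\exp(Cn\ell^{-49})$ such pairs.

For each pair, condition on the rows of $W$ indexed by $S$. They determine $h=(Wx')\mathbf 1_{S^c}$. If $\|h\|\le3$, set
$$S'=S\cup\{i:|h_i|>\ell^{31}n^{-1/2}\},\qquad b=h\mathbf 1_{(S')^c}.$$
Then $\#(S'\setminus S)\le9n\ell^{-62}$, so Step 1 applies. Given $b$ and $S'$, the variables $F^\pm(W)$ depend only on the $S^c\times S^c$ block, which is independent of the conditioning. By Lemma B.1 and a union bound, w.p.a.1 the bounds (B.3) hold for $F^\pm(W)$, for all pairs simultaneously.

**Step 3. Conclusion.** Given $v$, let $S$ index its entries of absolute value above $\ell^{25}n^{-1/2}$. Put $x=v\mathbf 1_S$ and $y=v-x$, and let $x'$ be $x$ rounded toward zero. By (A.1), $\|h\|\le3$ and $T=2-W\succeq-\ell^{-80}I$. For flat $z$ vanishing on $S'$,
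$$-u^2\le(x+z)^TT(x+z)=x^TTx-J_W(z)+O(u^2).$$
Since $y$ is flat and $|(h-b)^Ty|\le9u^2$, we also have
$$\ell^{-20}\ge v^TTv=x^TTx-J_W(y)+O(u^2).$$
Combining these two displays with Step 2 gives
$$(1-u)\|b\|^2-Cu^2\le x^TTx\le(1-2u)\|b\|^2+Cu^2 .$$
Thus $\|b\|^2\le Cu$, and then $x^TTx\le Cu$. Lemma B.2 yields $\|x\|^2\le C\ell^2u=C/\ell$. ∎

The last lemma uses the notation and conventions of Section A.2. Its first two parts are versions, uniform in $K_0$, of the increment estimates of Graf et al. (2012).

**Lemma B.4.** *For $m\in[r]$ and large $K_0$, every optimal set of $K=K_0+m$ centroids for $\nu^{(m)}$ has the following properties.*

1. *Every cell has mass at least $c\Delta_m$.*
2. *One additional centroid lowers the cost by at most $C\Delta_m$.*
3. *Every point of $\mathbb S_1\cup\dots\cup\mathbb S_{25}$, and every point of a core with $\pi_k\ge(4/3)^q\Delta_m$, is within $o(1)$ of a centroid.*

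*Proof.* **Part (1).** On a fixed cap of $\mathbb S_1$ around $e_1$, the law of $\nu^{(m)}$ has density bounded below. By comparing volumes, the concentric cap of half the radius contains a point at distance at least $t=cK_0^{-1/m}$ from all centroids. A centroid placed there saves at least $t^2/3$ on the ball of radius $t/3$ around it, whose mass is at least $ct^m$. The total saving is at least $c\Delta_m$. Moving to that point the centroid of a cell of mass $w$ loses at most $4w$. Hence $w\ge c\Delta_m$.

**Part (2).** Let $t=CK_0^{-1/m}$, with $C$ large. The 25 large hemispheres are covered by $K/8$ balls of radius $t$. Each of the $O(q^2)$ cores is covered by $O((1+K_0^{-1/4}/t)^m)=O(K_0^{3/4})$ such balls. Thus $K/4$ balls cover all non-exceptional outcomes, and the optimal cost is $O(K_0^{-2/m})$.

At least $K/2$ cells then have mass at most $4/K$ and cost at most $C\Delta_m$. By part (1), exceptional outcomes form less than half of each cell. So each of these cells, with centroid $\alpha$ and mass $w$, contains a non-exceptional point $x$ with $w\|x-\alpha\|^2\le C\Delta_m$.

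Two such points lie in the same covering ball. If their cells have masses $w\le w'$ and centroids $\alpha,\alpha'$, then
$$w\|\alpha-\alpha'\|^2\le C(\Delta_m+t^2/K)\le C\Delta_m .$$
The left side bounds the cost of deleting $\alpha$, and this remains true after another centroid has been added. A larger saving from the added centroid would contradict optimality.

**Part (3).** The optimal cost tends to zero. A ball of fixed radius centered on a large hemisphere has mass bounded below, uniformly in $K_0$. This gives the first assertion. For the second, adding a centroid at $e_k$ saves at least $\pi_k(\min_\alpha\|e_k-\alpha\|^2-o(1))$. Now apply part (2). ∎
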